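\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf Selling in Baskets:\\ Robust Bundling beyond Partitional Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller offers $n$ goods to one buyer with additive values. She knows only that the distribution of true values lies in a convex, weakly compact set of distributions with finite means, and she does not know what the buyer has learned. If she also cannot rule out that he overestimates his values, it is robustly optimal to divide her stock into fractional baskets and post a separate price for each. In this one-sided model, bundling whole goods by category, with a random partition, guarantees a fifth of the optimum; a fixed partition suffices when the prior is known. If estimates are known to be unbiased, baskets remain optimal when the seller's knowledge consists of means and convex dispersion bounds on a hierarchy of categories. For general knowledge they need not be, and the worst-case ratio of the optimal guarantee to that of baskets, or of pure bundling, is $2^{n+O(\log n)}$.
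\end{abstract}

\section{Introduction}

Does a concern for robustness, by itself, lead a multiproduct seller to a simple mechanism? Several results suggest so. Carroll (2017) shows that a seller who knows only the distribution of each item's value should sell the items separately. Deb and Roesler (2024) show that a seller who has an exchangeable prior, but does not know the buyer's information, should sell only the grand bundle. Che and Zhong (2025) connect these cases. When the goods are partitioned into categories and the seller's knowledge concerns item means and category totals, she should sell each category as a separate bundle.

In each of these results, the shape of the mechanism is already present in the assumptions. A partition of knowledge gives a partition of goods, and a symmetric prior gives a symmetric bundle. Actual knowledge is seldom so tidy. A broker may have statistics on individual stocks, on sectors, and on indices that cut across sectors. It is natural to ask whether anything like categorical bundling is optimal for her, and how much she loses by using it anyway.

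This paper answers both questions for a single buyer with additive values. The seller's knowledge is any convex, weakly compact set of priors with finite means. She does not know how well the buyer is informed. We call her ambiguity \emph{two-sided} if she knows that the buyer's estimates of his values are unbiased. We call it \emph{one-sided} if she also allows that they may be too high, so that her knowledge bounds demand only from below.

Our first main result, Theorem \ref{thm:basket}, is that under one-sided ambiguity it is robustly optimal to use \textbf{basket sales}: \emph{the seller divides her stock into baskets, each holding a fraction of every good, and posts a price for each basket; the buyer takes whichever baskets he likes.} There may be a continuum of baskets, as there is when a single good is sold at a random price. The theorem imposes no partition, symmetry or independence. Thus the separation in categorical bundling is a general consequence of one-sided robustness. Partitional knowledge only determines what the baskets contain. The worst case also keeps the form found by Che and Zhong: Pareto distributions on a ray bring revenue arbitrarily close to the guarantee. Theorem \ref{thm:tree} shows that basket sales remain optimal under two-sided ambiguity if the seller knows means and convex dispersion bounds for a hierarchy of categories, such as items, genres and the whole catalogue.

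Our second main result, Theorem \ref{thm:fifth}, returns to bundles of whole goods. Under one-sided ambiguity, a lottery over categorical bundling mechanisms guarantees at least a fifth of the optimum, for any number of goods and any correlation among them. When the prior is known, one explicit partition or the grand bundle does so. Intermediate categories are essential here: the better of separate sales and pure bundling can lose a factor of order $\log\log n$.

Our third main result, Theorem \ref{thm:gap}, determines what happens under general two-sided ambiguity. A mechanism in which a buyer with higher values sometimes pays less can then outperform all basket mechanisms by a factor arbitrarily close to $2^{n-1}$. It cannot do much better than that, since even pure bundling is always within a factor $O(n^42^n)$ of the optimum.

The paper relates to two strands of literature. The first is robust mechanism design. The Pareto worst case and the log-uniform price come from the one-good analyses of Roesler and Szentes (2017), Du (2018) and Carrasco et al.\ (2018). For several goods and a known prior, the most general condition for pure bundling that we know of is the stochastic comonotonicity of Che and Zhong (2025), whose paper is our starting point. The closest work in method is Brooks and Du (2024). They bound informationally robust guarantees by a pair of linear programs with one-dimensional actions and signals, and show that the bounds coincide in auction problems. We borrow their geometric signals and their revenue bound based on local deviations. What we add in Theorem \ref{thm:basket} is that, under one-sided ambiguity, the steps of the resulting menu can be detached and sold separately.

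The second strand compares simple and optimal mechanisms in the Bayesian model. With independent values, the better of separate sales and pure bundling earns a constant fraction of the optimum (Babaioff et al., 2020). With correlated values, neither secures any positive fraction, even for two goods (Briest et al., 2015; Hart and Nisan, 2019). Optimal payments may fall when values rise (Hart and Reny, 2015), and mechanisms with monotone payments also fail to secure any positive fraction (Ben-Moshe, Hart and Nisan, 2022). Our results show how ambiguity changes this picture. The infinite gap becomes exponential in $n$ under two-sided ambiguity, and constant for random categorical bundling under one-sided ambiguity. Other recent routes to simple menus rest on equilibrium learning (Pernoud and Yang, 2025) or on the buyer's ability to search the menu (Yang and Dworczak, 2026).

Section \ref{sec:model} sets up the model. Section \ref{sec:basket} treats basket sales, Section \ref{sec:cat} categorical bundling, and Section \ref{sec:two} general two-sided ambiguity. Section \ref{sec:end} concludes. The longer proofs are in the Appendix.

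\section{Model}\label{sec:model}

A seller has one unit of each good in $N=\{1,\dots,n\}$ and no costs. A risk-neutral buyer has additive true values $\theta\in\R^n_+$ and acts on an estimate $v\in\R^n_+$ of them. For $x\in\R^n$ and $K\subseteq N$, write $|x|=\sum_i|x_i|$ and $x_K=\sum_{i\in K}x_i$. Vector inequalities are coordinatewise, $\one$ is the vector of ones, and $\Delta=\{c\in\R^n_+:|c|=1\}$. We write $\E[X;A]$ for $\E[X1_A]$. Throughout, $Y$ denotes a \emph{Pareto} variable: $\P(Y\ge y)=1/y$ for $y\ge1$.

\paragraph{Ambiguity sets:} The seller knows that the distribution of $\theta$ lies in a set $\G$. We call $\G$ \emph{regular} if it is nonempty, convex and weakly compact, and each of its members has a finite mean. The \emph{two-sided} ambiguity set $\F(\G)$ consists of the laws of all $v$ that can be coupled with some $\theta\sim G\in\G$ so that
\[
\E[\theta\mid v]=v .
\]
The \emph{one-sided} ambiguity set $\F^+(\G)$ is defined in the same way by the weaker condition
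\[
\E[\theta\mid v]\le v .
\]
When $\G=\{G\}$, we say that the prior is known and write $G$ in place of $\G$.

\begin{example}\label{ex}
There are three goods, with true values in $[0,e^3]$. The seller has studied each pair of goods, and knows that
\[
\E\min\{\theta_1+\theta_2,e\}\ge2,\qquad
\E\min\{\theta_2+\theta_3,e^2\}\ge3,\qquad
\E\min\{\theta_1+\theta_3,e^3\}\ge4 .
\]
The three categories overlap, so no partition describes this knowledge.
\end{example}

\paragraph{Feasible mechanisms:} A mechanism $M=(q,t)$ is a pair of Borel maps $q:\R^n_+\to[0,1]^n$ and $t:\R^n_+\to\R_+$ such that, for all $v$ and $v'$,
\[
v\cdot q(v)-t(v)\ \ge\ \max\{0,\ v\cdot q(v')-t(v')\}.
\]
It is \emph{monotone} if $t$ is nondecreasing in every coordinate.

\paragraph{Basket sales:} A basket is a vector $c\in\R^n_+$, where $c_i$ is a share of good $i$ or a probability of receiving it. The seller may offer baskets $c_0,\dots,c_{L-1}$ with $\sum_kc_k\le\one$ at prices $p_k\ge0$. The buyer then takes every basket with $c_k\cdot v\ge p_k$. To allow a continuum of small baskets, we define a \emph{basket mechanism} by a finite measure $\mu$ on $\Delta\times\R_+$ with $\int c\,d\mu\le\one$, and set
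\[
q(v)=\int c\,1_{\{c\cdot v\ge p\}}\,d\mu(c,p),\qquad
t(v)=\int p\,1_{\{c\cdot v\ge p\}}\,d\mu(c,p).
\]
Every basket mechanism is feasible and monotone.

\emph{Categorical bundling} is a special case. It fixes a partition $\K$ of $N$ and offers each $K\in\K$ as a bundle at its own random price, possibly infinite. The finest partition gives \emph{separate sales} and the coarsest gives \emph{pure bundling}.

\paragraph{Robustness solution concept:} Let $R(M,F)=\int t\,dF$. The optimal guarantees under the two ambiguity sets are
\[
R^*(\G)=\sup_M\inf_{F\in\F(\G)}R(M,F),\qquad
R^+(\G)=\sup_M\inf_{F\in\F^+(\G)}R(M,F).
\]
A mechanism that attains one of these suprema is \emph{robustly optimal} against the corresponding set.

If $M$ is monotone and $v'=\E[\theta\mid v]\le v$, then $t(v')\le t(v)$, and the law of $v'$ lies in $\F(\G)$. So a monotone mechanism has the same worst-case revenue over both sets, which we call its \emph{guarantee}. Writing $B(\G)$ for the supremum of the guarantees of pure bundling, we have
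\[
B(\G)\le R^+(\G)\le R^*(\G).
\]

\subsection{Discussion of the Model}

\paragraph{Scope:} With a known prior, $\F(G)$ is the informational ambiguity set of Deb and Roesler (2024) and Che and Zhong (2025). If $\G$ is defined by conditions on means and upper bounds on convex moments, then $\F(\G)=\G$ by Jensen's inequality. In that case uncertainty about the buyer's information adds nothing, and the two-sided model is the usual moment model.

\paragraph{One-sidedness:} A seller who uses $\F^+(\G)$ wants a guarantee that survives if demand turns out stronger than her data suggest. This costs her nothing in the cases solved by the two papers just cited, because their optimal mechanisms are monotone.

\section{Robust Optimality of Basket Sales}\label{sec:basket}

\begin{theorem}\label{thm:basket}
Let $\G$ be regular. Some basket mechanism is robustly optimal against $\F^+(\G)$. Moreover,
\begin{equation}\label{eq:ray}
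R^+(\G)=\inf\big\{|\alpha| : \alpha\in\R^n_+,\ \text{the law of }\alpha Y\text{ lies in }\F^+(\G)\big\}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{app:basket}.
\end{proof}

We describe the two sides of the argument for a known prior.

\paragraph{Construction of the worst case:} Against the \emph{Pareto ray} $\alpha Y$, no mechanism earns more than $|\alpha|$. Nature can produce this ray if it can send a Pareto signal with $\E[\theta\mid Y]\le\alpha Y$. Think of $\log Y$ as time. The condition says that the expected value of good $i$ is released to the buyer at a rate of at most $\alpha_i$. Nature therefore schedules the states so as to minimize the sum, over goods, of the peak rates of release.

\paragraph{Construction of the mechanism:} The multipliers of this scheduling problem spread one unit of each good over time. The amounts assigned to date $k$ form the basket $c_k$. They are nonnegative because nature's constraints are inequalities, and this is where one-sidedness is used. The multipliers on the distribution of the signal give the prices.

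Now consider the first basket, in order of date, that a buyer declines. He has paid for all earlier baskets, and his refusal caps his value for this one. The prices are set so that these two facts alone deliver the guarantee. Whatever he buys from later dates only adds revenue. So the seller has no need to tie one purchase to another.

\subsection{Implications of Theorem \ref{thm:basket}}

Since a monotone mechanism performs equally well under both kinds of ambiguity, the theorem also solves a restricted two-sided problem.

\begin{corollary}
If $\G$ is regular, some basket mechanism maximizes worst-case revenue over $\F(\G)$ among all monotone mechanisms.
\end{corollary}

The number of baskets needed for near-optimality can be bounded without reference to $n$. The next bound is read off the proof in Appendix \ref{app:basket}.

\begin{corollary}\label{cor:few}
Suppose the prior $G$ is known, $|\theta|\le H$ almost surely, and $R^+(G)>0$. For each $\eps\in(0,1)$, a list of at most $\lceil\eps^{-1}\log(H/(\eps R^+(G)))\rceil$ baskets guarantees $(1-\eps)^2R^+(G)$.
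\end{corollary}

When the seller has a lower bound on demand for each of several overlapping categories, both sides of the theorem can be found directly.

\begin{proposition}\label{prop:lp}
Let $\HH$ be any family of nonempty subsets of $N$. Let $\G$ consist of the laws on $[0,H]^n$ with $\E\min\{\theta_K,z_K\}\ge s_K$ for all $K\in\HH$, where $0<s_K<z_K\le H$. Let $r_K\in(0,z_K)$ solve $r_K(1+\log(z_K/r_K))=s_K$. Then
\[
R^+(\G)=\max\Big\{\sum_{K\in\HH}y_Kr_K:\ y\ge0,\ \sum_{K\ni i}y_K\le1\text{ for all }i\Big\}.
\]
For a maximizer $y$, it is robustly optimal to offer a share $y_K$ of each category $K$ at a unit price that is log-uniform on $[r_K,z_K]$.
\end{proposition}
\begin{proof}
A price that is log-uniform on $[\delta,z]$ collects from a buyer with value $w$ at least
\begin{equation}\label{eq:loguni}
\frac{\min\{w,z\}-\delta}{\log(z/\delta)} .
\end{equation}
This function is concave and nondecreasing, so the mechanism guarantees $\sum_Ky_Kr_K$. By linear programming duality, that sum equals $|\alpha|$ for some $\alpha\ge0$ with $\alpha_K\ge r_K$ for all $K\in\HH$. The values $\theta_i=\min\{\alpha_iY,H\}$ satisfy $\E\min\{\theta_K,z_K\}\ge\E\min\{r_KY,z_K\}=s_K$. Hence the law of $\alpha Y$ lies in $\F^+(\G)$, and \eqref{eq:ray} gives $R^+(\G)\le|\alpha|$.
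\end{proof}

In Example \ref{ex}, every $r_K$ equals $1$. The seller offers half of each pair and guarantees $3/2$. The worst case is $(Y/2,Y/2,Y/2)$.

\subsection{Hierarchical Knowledge}

One-sidedness can be dropped when categories are nested. A family $\HH$ of nonempty subsets of $N$ is a \emph{hierarchy} if it contains all singletons and any two of its members are disjoint or nested.

\begin{definition}
The set $\G$ is \emph{based on} $\HH$ if the following holds. Whenever $G\in\G$, and $G'$ is a law on $\R^n_+$ under which each $\theta_K$ with $K\in\HH$ is a mean-preserving contraction of its counterpart under $G$, we have $G'\in\G$.
\end{definition}

The leading example is
\[
\G=\{G:\ \E_G\theta\in\Omega,\ \ \E_G\phi_K(\theta_K)\le s_K\text{ for all }K\in\HH\},
\]
where $\Omega$ is compact and convex and each $\phi_K\ge0$ is continuous and convex, possibly zero. If this set is nonempty and every good lies in a category whose $\phi_K$ is superlinear, then it is uniformly integrable and closed, and hence regular. When the constrained categories form a partition, these are moment conditions of the kind studied by Che and Zhong (2025).

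\begin{theorem}\label{thm:tree}
If $\G$ is regular and based on a hierarchy, then $R^*(\G)=R^+(\G)$. Hence some basket mechanism is robustly optimal against $\F(\G)$ among all mechanisms.
\end{theorem}
\begin{proof}
See Appendix \ref{app:tree}.
\end{proof}

The proof starts with unbiased estimates that lie below a Pareto ray and smooths them. In a hierarchy, one good can be smoothed without making any category more dispersed, by moving at most one other good in the opposite direction. After smoothing, each estimate follows the ray for a while and never rises again. Such a distribution yields no more revenue than the ray.

\section{Approximate Optimality of Categorical Bundling}\label{sec:cat}

Baskets split goods into shares. We now ask what the seller can guarantee if she keeps goods whole.

\begin{theorem}\label{thm:fifth}
\
\begin{enumerate}
\item For every prior $G$ with finite mean, some categorical bundling mechanism guarantees at least $R^+(G)/5$.
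\item For every regular $\G$, some finite lottery over categorical bundling mechanisms guarantees at least $R^+(\G)/5$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:fifth}.
\end{proof}

\paragraph{Which goods belong together?} Let $W=|\theta|$ be the total value. Choose the unit of money so that the supremum of the expectation of \eqref{eq:loguni}, with $w=W$, is $1$. Put $d_k=3\cdot2^{k-1}$ and $z_k=e^{d_k}/4$. Assign good $i$ to the category $k\ge1$ that maximizes
\begin{equation}\label{eq:score}
\frac1{d_k}\,\E\big[\theta_i\min\{1,z_k/W\}\big],
\end{equation}
and price category $k$ log-uniformly on $[1/4,z_k]$. Either this mechanism or pure bundling attains the bound in part 1.

Goods are thus grouped by the level of total demand at which their value accrues. Those that are valuable in ordinary states get a narrow price range. Those whose value comes from rare booms get a wide one. The rule uses only the law of $W$ and the regressions $\E[\theta_i\mid W]$. Stochastic comonotonicity is the case in which all these regressions are proportional to $W$, and the rule then places all goods of positive mean in one category.

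\paragraph{Why are separate sales and pure bundling not enough?} Pure bundling applies one price range to all goods. Separate sales suffer when the buyer knows that he likes some good in a group but is unsure which. Both losses can occur at once.

\begin{proposition}\label{prop:loglog}
Let $S(G)$ be the supremum of the guarantees of separate sales. Over priors $G$ on $\R^n_+$ with finite nonzero mean, the supremum of $R^+(G)/\max\{S(G),B(G)\}$ is $\Theta(\log\log n)$ as $n\to\infty$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:loglog}.
\end{proof}

\section{General Two-Sided Ambiguity}\label{sec:two}

A seller who is sure that estimates are unbiased can use menus in which a more expensive option contains less of some good. The next theorem measures the most that this can be worth.

\begin{theorem}\label{thm:gap}
\
\begin{enumerate}
\item There is an absolute constant $C$ such that $R^*(\G)\le Cn^42^n\,B(\G)$ for every $n$ and every regular $\G$.
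\item For every $n$ and every $\gamma<2^{n-1}$, there is a finitely supported prior $G$ with $R^+(G)>0$ and $R^*(G)\ge\gamma R^+(G)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendices \ref{app:upper} and \ref{app:lower}.
\end{proof}

Since $B\le R^+$, the worst cases of $R^*/B$ and $R^*/R^+$ are both $2^{n+O(\log n)}$. Part 2 also shows that one-sidedness cannot simply be removed from Theorems \ref{thm:basket} and \ref{thm:fifth}.

\paragraph{Why is the gap finite?} The Bayesian examples of Briest et al.\ (2015) and Hart and Nisan (2019) place types at widely separated scales and in different directions, and collect revenue at every scale. Here nature can pool types. So if a set of types is to be counted on for a payment, its whole convex hull must make that payment. These hulls are nested as the payment rises. Nature can travel through the interiors of nested convex sets along a path whose length is bounded in terms of $n$ alone, and this bounds revenue.

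\paragraph{Why is it exponential?} Take two nearly parallel directions. The seller can alternate between upgrades that are worthless in the first direction and upgrades that are worthless in the second. Such upgrades add some goods and remove others. Together they use her stock only once, yet they collect its full value in each direction. The device uses up one dimension, and it can be repeated inside each upgrade. Each additional good therefore doubles the gain.

\section{Concluding Remarks}\label{sec:end}

For one additive buyer and any regular set of priors, one-sided ambiguity makes separately priced baskets exactly optimal and random categorical bundling approximately optimal. Under two-sided ambiguity, baskets are optimal for hierarchical knowledge, and the worst-case loss in general is exponential in the number of goods.

Several questions remain open. We do not claim that one fifth is the best constant, and we do not know whether a fixed partition secures a constant fraction for every regular $\G$. The two bounds in Theorem \ref{thm:gap} differ by a polynomial factor. Finally, the argument for baskets relies on the choices of a single buyer, and we do not know whether it extends to competing buyers.

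\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Argue, C.\,J., S. Bubeck, M.\,B. Cohen, A. Gupta and Y.\,T. Lee (2019). A nearly-linear bound for chasing nested convex bodies. \emph{Proceedings of SODA}.
\item Babaioff, M., N. Immorlica, B. Lucier and S.\,M. Weinberg (2020). A simple and approximately optimal mechanism for an additive buyer. \emph{Journal of the ACM} 67(4).
\item Bansal, N., M. B\"ohm, M. Eli\'a\v{s}, G. Koumoutsos and S.\,W. Umboh (2018). Nested convex bodies are chaseable. \emph{Proceedings of SODA}.
\item Ben-Moshe, R., S. Hart and N. Nisan (2022). Monotonic mechanisms for selling multiple goods. arXiv:2210.17150.
\item Briest, P., S. Chawla, R. Kleinberg and S.\,M. Weinberg (2015). Pricing lotteries. \emph{Journal of Economic Theory} 156, 144--174.
\item Brooks, B. and S. Du (2024). On the structure of informationally robust optimal mechanisms. \emph{Econometrica} 92, 1391--1438.
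\item Carrasco, V., V. Farinha Luz, N. Kos, M. Messner, P. Monteiro and H. Moreira (2018). Optimal selling mechanisms under moment conditions. \emph{Journal of Economic Theory} 177, 245--279.
\item Carroll, G. (2017). Robustness and separation in multidimensional screening. \emph{Econometrica} 85, 453--488.
\item Che, Y.-K. and W. Zhong (2025). Robustly optimal mechanisms for selling multiple goods. \emph{Review of Economic Studies} 92, 2923--2951. arXiv:2105.02828.
\item Deb, R. and A.-K. Roesler (2024). Multi-dimensional screening: Buyer-optimal learning and informational robustness. \emph{Review of Economic Studies} 91. arXiv:2105.12304.
\item Du, S. (2018). Robust mechanisms under common valuation. \emph{Econometrica} 86, 1569--1588.
\item Hart, S. and N. Nisan (2019). Selling multiple correlated goods: Revenue maximization and menu-size complexity. \emph{Journal of Economic Theory} 183, 991--1029.
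\item Hart, S. and P.\,J. Reny (2015). Maximal revenue with multiple goods: Nonmonotonicity and other observations. \emph{Theoretical Economics} 10, 893--922.
\item Murota, K. (2003). \emph{Discrete Convex Analysis}. SIAM.
\item Pernoud, A. and F. Yang (2025). Bundling against learning. arXiv:2509.16396.
\item Roesler, A.-K. and B. Szentes (2017). Buyer-optimal learning and monopoly pricing. \emph{American Economic Review} 107, 2072--2080.
\item Sion, M. (1958). On general minimax theorems. \emph{Pacific Journal of Mathematics} 8, 171--176.
\item Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Annals of Mathematical Statistics} 36, 423--439.
\item Yang, F. and P. Dworczak (2026). Searchable menus. arXiv:2608.17446.
\end{list}

\appendix
\section{Appendix: Proofs}

We use two classical results.
\begin{itemize}
\item \emph{Sion (1958).} Let a real function on a product of two convex subsets of topological vector spaces be affine and continuous in each argument. If one of the sets is compact, then supremum and infimum can be interchanged.
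\item \emph{Strassen (1965).} Let $w,w'\ge0$ have equal finite means, with $\E\min\{w,y\}\le\E\min\{w',y\}$ for all $y\ge0$. Then they can be coupled so that $\E[w\mid w']=w'$.
\end{itemize}
Probability spaces are enlarged as needed. A variable \emph{drawn from} another is, conditionally on it, independent of all variables introduced earlier.

A \emph{floor} of a mechanism is a concave function $f\le t$ on $\R^n_+$. If $\E[\theta\mid v]=v$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\E t(v)\ge\E f(v)\ge\E f(\theta).
\end{equation}

Given $\beta\in(0,1)$ and an integer $L\ge1$, a \emph{clock} is a variable $\kappa\in\{0,\dots,L\}$, coupled with $\theta$, such that $\P(\kappa\ge k)=\beta^k$ for $k\le L$. A Pareto variable defines a clock by
\begin{equation}\label{eq:clock}
\kappa=\min\{L,\lfloor\log_{1/\beta}Y\rfloor\},
\end{equation}
and then $\beta^{-\kappa}\le Y$. Conversely, from any clock one can draw a Pareto $Y$ satisfying \eqref{eq:clock}.

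Suppose that $\E|\theta|<\infty$ and $\E[\theta\mid Y]\le\alpha Y$. For any $\eps>0$ and all large $L$, the clock \eqref{eq:clock} satisfies
\begin{equation}\label{eq:coarse}
\E[\theta\mid\kappa]\le(\alpha/\beta+\eps\one)\,\beta^{-\kappa}.
\end{equation}
Indeed, $Y<\beta^{-\kappa-1}$ when $\kappa<L$, and $\E[\theta;\kappa=L]\to0$ as $L\to\infty$.

\subsection{Proof of Theorem \ref{thm:basket} and Corollary \ref{cor:few}}\label{app:basket}

\begin{lemma}\label{lem:path}
In any mechanism, $t(yZ)$ is nondecreasing in $y\ge0$ for each $Z\in\R^n_+$. Moreover, if $0<y_1\le\dots\le y_m<y_{m+1}=\infty$ and $Z_1,\dots,Z_m\in\R^n_+$, then
\[
\sum_{j=1}^m\int_{y_j}^{y_{j+1}}t(yZ_j)\,\frac{dy}{y^2}\ \le\ |Z_m|+\sum_{j<m}|(Z_j-Z_{j+1})^+| .
\]
In particular, $\E t(\alpha Y)\le|\alpha|$.
\end{lemma}
\begin{proof}
For $y<y'$, let $x=Z\cdot(q(y'Z)-q(yZ))$. Incentive compatibility gives $yx\le t(y'Z)-t(yZ)\le y'x$. So $x\ge0$, and the first claim follows.

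Let $u(v)=v\cdot q(v)-t(v)$. Then $0\le u(v)\le|v|$, and
\[
u(v)-u(v')\le q(v)\cdot(v-v')\le|(v-v')^+|.
\]
The function $y\mapsto u(yZ)$ is convex with subgradient $Z\cdot q(yZ)$. Hence $u(yZ)/y$ is locally Lipschitz on $(0,\infty)$, with derivative $t(yZ)/y^2$ almost everywhere. The sum of integrals therefore equals
\[
\lim_{y\to\infty}\frac{u(yZ_m)}y-\frac{u(y_1Z_1)}{y_1}+\sum_{j<m}\frac{u(y_{j+1}Z_j)-u(y_{j+1}Z_{j+1})}{y_{j+1}} .
\]
The bounds on $u$ complete the proof.
\end{proof}

The first assertion of the next lemma is a one-buyer form of the lower bound of Brooks and Du (2024). The second is the step that detaches the baskets.

\begin{lemma}\label{lem:price}
Fix a prior with finite mean, $\beta$ and $L$. Let $c_0,\dots,c_{L-1}\in\R^n$ have all partial sums in $[0,1]^n$, put $c_L=0$, and define
\[
\Gamma(c)=\inf_{\text{clocks }\kappa}\ \frac{\E[c_\kappa\cdot\theta]}{1-\beta}.
\]
Then some mechanism has a floor $f$ with $\E f(\theta)\ge\beta\,\Gamma(c)$. If every $c_k\ge0$, this can be achieved by posting prices for the baskets $c_0,\dots,c_{L-1}$, with $f$ bounded and continuous.
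\end{lemma}
\begin{proof}
For a law $\pi$ on $\{0,\dots,L\}$, let $\Gamma_\pi$ be the same infimum over all $\kappa$ with law $\pi$. This is a finite convex function of $\pi$. The law $\pi^0$ of a clock has full support, so the function has a subgradient there. Thus there is $b\in\R^{L+1}$ with $\pi^0\cdot b=0$ and $\Gamma_\pi+\pi\cdot b\ge\Gamma(c)$ for all $\pi$. Define
\[
g(v)=\min_{0\le k\le L}\Big\{\frac{c_k\cdot v}{1-\beta}+b_k\Big\},\qquad f=\beta g .
\]
Taking $\kappa$ to be a minimizing index at $v=\theta$ shows that $\E g(\theta)\ge\Gamma(c)$.

Let $\tau_k$ be the mean of $b_\kappa$ given $\kappa\ge k$, under $\pi^0$. Then $\tau_0=0$, $\tau_L=b_L$, and $\tau_k=(1-\beta)b_k+\beta\tau_{k+1}$ for $k<L$. With $p_k=\beta(\tau_{k+1}-\tau_k)$, the last identity reads $b_k=\tau_k-p_k/(1-\beta)$. Therefore
\begin{equation}\label{eq:stop}
f(v)\le\beta\tau_k=\sum_{j<k}p_j\qquad\text{if }k=L,\text{ or if }k<L\text{ and }c_k\cdot v\le p_k .
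\end{equation}

Suppose first that all $c_k\ge0$, and offer basket $k$ at price $p_k^+$. Let $k$ be the first basket that the buyer declines, or $L$ if there is none. If $k<L$, then $0\le c_k\cdot v<p_k^+$, so $c_k\cdot v<p_k$. He pays at least $\sum_{j<k}p_j^+$, which is at least $f(v)$ by \eqref{eq:stop}. Also $\min_kb_k\le g\le b_L$, so $f$ is bounded.

In the general case, let the buyer choose one option $k\in\{0,\dots,L\}$. Option $k$ has allocation $\sum_{j<k}c_j$ and price $\beta(\tau_k-\min_j\tau_j)$, which is at least $\beta\tau_k$. All prices are nonnegative and one is zero, so the mechanism is feasible. If he chooses $k<L$, he weakly prefers it to $k+1$, so $c_k\cdot v\le p_k$. Again \eqref{eq:stop} applies.
\end{proof}

\begin{lemma}\label{lem:minimax}
Let $\G$ be regular, and let $\mathcal N$ be a class of monotone mechanisms closed under finite mixtures. Suppose that for every $G\in\G$ and $\rho'<\rho$, some member of $\mathcal N$ has a bounded continuous floor $f$ with $\E_Gf\ge\rho'$. Then the supremum of the guarantees in $\mathcal N$ is at least $\rho$.
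\end{lemma}
\begin{proof}
These floors form a convex set of bounded continuous functions. By Sion's theorem, $\sup_f\min_G\E_Gf=\inf_G\sup_f\E_Gf\ge\rho$. Now apply \eqref{eq:jensen}.
\end{proof}

We turn to the theorem. Let $A$ be the infimum in \eqref{eq:ray}. Lemma \ref{lem:path} gives $R^+(\G)\le A$.

\paragraph{Baskets approach $A$.} Fix $G\in\G$, $\beta$ and $L$. The arrays $(\E[\theta;\kappa=k])_{k<L}$ generated by clocks form a convex set. The lists $c$ with $c_k\ge0$ and $\sum_{k<L}c_k\le\one$ form a compact convex set. By Sion's theorem,
\[
\max_c\Gamma(c)=\inf_\kappa\sum_{i}\max_{k<L}\frac{\E[\theta_i;\kappa=k]}{1-\beta}.
\]
Given a clock, put
\[
\alpha_i=\max_{k<L}\frac{\E[\theta_i;\kappa=k]}{1-\beta}+\E[\theta_i;\kappa=L].
\]
Since $\P(\kappa=k)=(1-\beta)\beta^k$ for $k<L$ and $\P(\kappa=L)=\beta^L$, we have $\E[\theta\mid\kappa]\le\alpha\beta^{-\kappa}$. Draw $Y$ from $\kappa$ as in \eqref{eq:clock}. Then $\E[\theta\mid Y]\le\alpha Y$, so $|\alpha|\ge A$.

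Let $\omega(s)$ be the supremum of $\E[|\theta|;D]$ over events $D$ of probability at most $s$. We have shown that $\max_c\Gamma(c)\ge A-\omega(\beta^L)$. By Lemma \ref{lem:price}, a list of $L$ baskets has a bounded continuous floor with
\begin{equation}\label{eq:finite}
\E_Gf\ge\beta\big(A-\omega(\beta^L)\big).
\end{equation}
Since $G$ has a finite mean, $\omega(s)\to0$ as $s\to0$. Let $L\to\infty$ and then $\beta\to1$. Lemma \ref{lem:minimax} shows that the supremum of the guarantees of basket mechanisms is at least $A$. This proves \eqref{eq:ray}. Corollary \ref{cor:few} follows from \eqref{eq:finite} with $\beta=1-\eps$, because then $\omega(\beta^L)\le He^{-\eps L}$.

\paragraph{The supremum is attained.} Allow the price $\infty$. The measures on $\Delta\times[0,\infty]$ with $\int c\,d\mu\le\one$ have mass at most $n$ and form a weakly compact set. Each $F\in\F(\G)$ has a finite mean. So the function $(c,p)\mapsto p\,\P_F(c\cdot v\ge p)$, set to zero at $p=\infty$, is bounded and upper semicontinuous. Revenue under $F$ is therefore upper semicontinuous in $\mu$, and so is its infimum over $F$. A maximizer exists, and its mass at $p=\infty$ can be deleted. \qed

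\subsection{Proof of Theorem \ref{thm:tree}}\label{app:tree}

Suppose that $\theta\sim G\in\G$ and $\E[\theta\mid Y]\le\alpha Y$. By \eqref{eq:ray}, it suffices to show that $R^*(\G)\le|\alpha|$. Fix $\beta$ and $\eps$, put $a=\alpha/\beta+\eps\one$, and take a clock as in \eqref{eq:clock} and \eqref{eq:coarse}. Write $\pi_k=\P(\kappa=k)$.

Consider the arrays $(V^0,\dots,V^L)$ with $0\le V^k\le a\beta^{-k}$ for which the law of $V^\kappa$ lies in $\G$. This set is compact. It contains $V^k=\E[\theta\mid\kappa=k]$, because $\G$ is based on the hierarchy $\HH$. Choose an array in it that minimizes $\E\sum_i(V_i^\kappa)^2$. We claim that
\begin{equation}\label{eq:claim}
k<l\ \text{ and }\ V_i^k<a_i\beta^{-k}\quad\Longrightarrow\quad V^l_i\le V_i^k .
\end{equation}
The argument is the exchange property of laminar families (see Murota, 2003).

Suppose the claim fails, and let $\delta=V^l-V^k$, so that $\delta_i>0$. If $\delta_K>0$ for all $K\in\HH$ containing $i$, let $\xi$ be the unit vector $\mathbf e_i$. Otherwise, let $J$ be the smallest member of $\HH$ that contains $i$ and has $\delta_J\le0$. Its children, meaning its maximal proper subsets in $\HH$, partition it. The child containing $i$ has a positive sum, so another child has a negative sum. Descend through children with negative sums until reaching a singleton $\{j\}$, and let $\xi=\mathbf e_i-\mathbf e_j$.

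In the second case, a member of $\HH$ containing exactly one of $i$ and $j$ is a proper subset of $J$. Its sum is positive if it contains $i$ and negative if it contains $j$. So in both cases, every $K\in\HH$ satisfies $\xi_K=0$ or $\xi_K\delta_K>0$.

Replace $V^k$ by $V^k+s\xi/\pi_k$ and $V^l$ by $V^l-s\xi/\pi_l$, for small $s>0$. For each $K\in\HH$, the two values of the category either stay fixed or move toward each other, and their mean is preserved. So the law remains in $\G$. The coordinates that fall are $V_i^l$ and possibly $V_j^k$, and both are positive. The coordinates that rise are $V_i^k$ and possibly $V_j^l$. Both have room to rise, the latter because $V_j^l<V_j^k\le a_j\beta^{-l}$. The objective strictly decreases, which is a contradiction. This proves \eqref{eq:claim}.

Put $Z_k=\beta^kV^k\le a$. By \eqref{eq:claim}, each coordinate of $Z_k$ is nonincreasing in $k$. Since $V^\kappa=\beta^{-\kappa}Z_\kappa$ and $\beta^{-\kappa}\le Y$, Lemma \ref{lem:path} gives, for every mechanism,
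\[
\E t(V^\kappa)\le\E t(YZ_\kappa)\le|Z_0|\le|a| .
\]
The law of $V^\kappa$ lies in $\G\subseteq\F(\G)$, so $R^*(\G)\le|\alpha|/\beta+n\eps$. Let $\beta\to1$ and $\eps\to0$. \qed

\subsection{Proof of Theorem \ref{thm:fifth}}\label{app:fifth}

We use the truncated Pareto signal of Roesler and Szentes (2017).

\begin{lemma}\label{lem:one}
Let $w\ge0$ have a finite mean, with $\E\min\{w,y\}\le1+\log y$ for all $y\ge1$. Then one can draw from $w$ a Pareto $Y$ with $\E[w\mid Y]\le Y$.
\end{lemma}
\begin{proof}
The expectation $\E\min\{Y,y\}$ equals $y$ for $y\le1$ and $1+\log y$ for $y\ge1$. Choose $\bar y$ so that $Y'=\min\{Y,\bar y\}$ has the same mean as $w$. Then $\E\min\{w,y\}\le\E\min\{Y',y\}$ for all $y$. Strassen's theorem gives a coupling with $\E[w\mid Y']=Y'$. Drawing $Y$ from $Y'$ gives the required joint law of $w$ and $Y$.
\end{proof}

Fix $G$, let $W=|\theta|$, and assume $\E W>0$, since otherwise $R^+(G)=0$. Let
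\[
b=\sup_{0<\delta<z}\frac{\E\min\{W,z\}-\delta}{\log(z/\delta)} .
\]
By \eqref{eq:loguni}, this is a supremum of expected floors of pure bundling, and $0<b\le\E W$. Rescale money so that $b=1$. Taking $\delta=1$ gives
\begin{equation}\label{eq:W}
\E\min\{W,y\}\le1+\log y\qquad(y\ge1).
\end{equation}

\paragraph{Construction of the partition.} Recall that $d_k=3\cdot2^{k-1}$ and $z_k=e^{d_k}/4$. Let $\varphi_k=\min\{1,z_k/W\}$ and $a_i=\max_{k\ge1}\E[\theta_i\varphi_k]/d_k$. The maximum exists because $d_k\to\infty$. Let $K_k$ be the set of goods whose first maximizer is $k$, as in \eqref{eq:score}.

Price each nonempty $K_k$ log-uniformly on $[1/4,z_k]$, and let $f$ be the sum of the floors \eqref{eq:loguni}. Since $\min\{\theta_K,z_k\}\ge\theta_K\varphi_k$ for every $K$,
\begin{equation}\label{eq:Q}
Q:=\E f(\theta)\ \ge\ |a|-\sum_{k\ge1}\frac1{4d_k}=|a|-\frac16 .
\end{equation}

\paragraph{Construction of the ray.} Choose $L$ with $\E\theta\le d_La$. This is possible because $a_i>0$ whenever $\E\theta_i>0$. Let $\nu\in\{1,\dots,L\}$ be a signal with $\P(\nu\le k\mid\theta)=\varphi_k$ for $k<L$. Then $\E[\theta;\nu=k]\le d_ka$ for every $k$. With $\pi_k=\P(\nu=k)$ and $w=d_\nu/(4\pi_\nu)$, this says
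\[
\E[\theta\mid\nu]\le4aw .
\]

We check that $w$ satisfies the hypothesis of Lemma \ref{lem:one}. The inequality $(W-2z_k)^2\ge0$ gives $1-\varphi_k\le\min\{W,4z_k\}/(4z_k)$. By \eqref{eq:W},
\[
\P(\nu>k)\le\eps_k:=(1+d_k)e^{-d_k}\qquad(k\ge1).
\]
Let $s_k=\frac14\sum_{j\le k}d_j=d_k/2-3/4$. Then $\E\min\{w,y\}\le s_k+\eps_ky$ for all $k\ge1$. Note that $s_{k+1}=s_k+d_k/2=d_k-3/4$ and $e^{-3/4}<1/2$. Hence
\[
\eps_ke^{s_k}\le(1+d_k/2)e^{-d_k/2}\le1,\qquad
\eps_ke^{s_{k+1}}\le1+d_k/2 .
\]
So the line $s_k+\eps_ky$ lies below $1+\log y$ at both ends of $[e^{s_k},e^{s_{k+1}}]$. By concavity, it does so on the whole interval. For $k=1$ it also does so at $y=1$, since $3/4+4e^{-3}<1$. This covers all $y\ge1$.

Draw $Y$ from $w$ as in Lemma \ref{lem:one}. Then $\E[\theta\mid Y]\le4aY$. By Lemma \ref{lem:path} and \eqref{eq:Q},
\begin{equation}\label{eq:four}
R^+(G)\le4|a|\le4Q+\tfrac23\le\tfrac{14}3\max\{Q,b\}.
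\end{equation}
Thus the supremum of $\E_Gf$ over bounded continuous floors of categorical bundling is at least $\frac3{14}R^+(G)$. Part 1 follows, since $3/14>1/5$. For part 2, note that $R^+(G)\ge R^+(\G)$ for all $G\in\G$, and apply Lemma \ref{lem:minimax}. \qed

\subsection{Proof of Proposition \ref{prop:loglog}}\label{app:loglog}

\paragraph{Upper bound.} Keep the notation above, so that $B(G)\ge b=1$. By \eqref{eq:W}, each category has $a_{K_k}\le\E\min\{W,z_k\}/d_k\le1$. Only $O(\log\log n)$ indices $k$ have $d_k<\log n$.

For every other $k$, sell each $i\in K_k$ separately, at a price that is log-uniform on $[1/(4n),z_k]$. This guarantees at least
\[
\frac{d_ka_i-1/(4n)}{d_k+\log n}\ge\frac{a_i}2-\frac1{4n}
\]
from good $i$. Therefore $|a|\le O(\log\log n)\,B(G)+2S(G)+1/2$, and \eqref{eq:four} gives the bound.

\paragraph{Lower bound.} Let $m$ be the largest integer with $m\lceil e^{2^m}\rceil\le n$, so that $m=\Theta(\log\log n)$. Form $m$ groups of $J=\lceil e^{2^m}\rceil$ goods each. For $k=1,\dots,m$, state $k$ has probability $p_k=e^{-2^{k+1}}$. In that state, one uniformly chosen good in group $k$ has value $2^k/p_k$. All other values are zero, as are all values in the remaining state.

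Bundle each group $k$ and price it log-uniformly on $[1,2^k/p_k]$. This guarantees $(2^k-1)/(2^{k+1}+k\log2)\ge1/5$ from each group. So $R^+(G)\ge m/5$.

For $y\ge1$, splitting the sum according to whether $2^k\le\log y$ gives
\[
\E\min\{W,y\}=\sum_k\min\{2^k,yp_k\}\le2\log y+1 .
\]
Hence Lemma \ref{lem:one} applies to $W/4$, and $B(G)\le4$.

Finally, let $H_J=\sum_{j\le J}1/j\ge2^m$. Tell the buyer the state $k$ and an ordering of group $k$. The valuable good is placed in position $j$ with probability $1/(jH_J)$, and the other goods are ordered uniformly. A given good in group $k$ then has estimate $2^k/(p_kjH_J)$ with probability $p_k/J$ for each $j\le J$, and zero otherwise. No price earns more than $2^k/(JH_J)$ from it. So $S(G)\le2^{m+1}/H_J\le2$. \qed

\subsection{Proof of Theorem \ref{thm:gap}, Part 1}\label{app:upper}

The geometric step adapts ideas from the problem of chasing nested convex bodies: induction on hyperplane sections (Bansal et al., 2018), and volume as a measure of progress (Argue et al., 2019). Here the chosen points must also lie deep inside the bodies.

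\begin{lemma}\label{lem:chase}
There is $D_n=O(n^42^n)$ such that, for any $h_1,\dots,h_m\in\Delta$, there are vectors $Z_j\in h_j+\operatorname{cone}\{h_j,\dots,h_m\}$ with
\[
|Z_m|+\sum_{j<m}|Z_j-Z_{j+1}|\le D_n .
\]
\end{lemma}
\begin{proof}
Distances are in the norm $|\cdot|$. Call a subset $Q'$ of a convex set $Q$ \emph{$D$-central} if, for each $h\in Q$, some convex combination of points of $Q$ that puts weight at least $1/D$ on $h$ lies in $Q'$. A $D'$-central subset of a convex $D$-central subset is $DD'$-central.

\emph{Step 1.} Let $Q_1\supseteq\dots\supseteq Q_m$ be nonempty compact convex sets of dimension at most $d$ and diameter at most $\delta$. We show that there are $(2+2/n)^d$-central points $x_j\in Q_j$ with
\[
\sum_{j<m}|x_j-x_{j+1}|\le((n+2)^d-1)\,\delta .
\]
The case $d=0$ is trivial. For $d\ge1$, put $\delta_r=\delta(1+1/n)^{-r}$. Let run $r\ge0$ consist of the indices whose sets have diameter in $(\delta_{r+1},\delta_r]$. Any remaining sets come last and are all the same singleton.

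Within a run, let $a,b$ realize the diameter of its last set. Choose a linear functional $\psi$ of norm one with $\psi(a-b)=|a-b|$. Intersect each set in the run with the hyperplane $\{\psi=\psi(a+b)/2\}$. If $h\in Q_j$ lies on the same side as $a$, the segment from $b$ to $h$ meets the hyperplane at a point whose weight on $h$ is
\[
\frac{|a-b|}{2\psi(h-b)}\ge\frac1{2+2/n}.
\]
The other side is symmetric. So the sections are $(2+2/n)$-central. They are also nested and have dimension at most $d-1$. Apply the induction hypothesis to them.

The movement within run $r$, together with the step that leaves it, is at most $(n+2)^{d-1}\delta_r$. Since $\sum_r\delta_r=(n+1)\delta$, the claimed bound follows.

\emph{Step 2.} Now let $Q_j=\operatorname{conv}\{h_j,\dots,h_m\}$ and $\eta=(n+2)^{1-n}$. Put $\widehat Q_j=(1-\eta)Q_j+\eta\Delta$, which contains $Q_j$. Let $\Lambda_j$ be the largest absolute determinant of $n$ vectors in $\widehat Q_j$. It is nonincreasing in $j$, and it is at most $1$ by Hadamard's inequality. The vectors $(1-\eta)h_m+\eta\mathbf e_i$ show that $\Lambda_j\ge\eta^{n-1}$. Divide the indices into at most $1+(n-1)^2\log_2(n+2)$ consecutive phases, within each of which $\Lambda_j$ varies by a factor of at most $2$.

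Within a phase, let $g_1,\dots,g_n$ attain the maximum for its last index, and let $\bar g$ be their average. Each $g_i$ is within $2\eta$ of a point $g_i'$ that belongs to every $Q_j$ of the phase. Any $h\in Q_j$ can be written as $\sum_i\lambda_ig_i$ with $\sum_i\lambda_i=1$, and Cramer's rule gives $|\lambda_i|\le2$. So
\[
\bar g=\frac1{2n}\Big(h+\sum_i(2-\lambda_i)g_i\Big)
\]
is a convex combination. Replacing each $g_i$ by $g_i'$ moves it by at most $2\eta$. Therefore $Q_j'=\{x\in Q_j:|x-\bar g|\le2\eta\}$ is $2n$-central in $Q_j$.

The sets $Q'_j$ of a phase are nested, with dimension at most $n-1$ and diameter at most $4\eta$. Step 1 gives points $x_j$ that move by at most $4$ within the phase and are $D$-central in $Q_j$, where
\[
D=2n(2+2/n)^{n-1}\le e\,n2^n .
\]
Each step between phases has length at most $2$. Set $Z_j=Dx_j$. Centrality gives $Z_j\in h_j+\operatorname{cone}Q_j$. The sum in the lemma is at most $D$ times one plus six times the number of phases, which is $O(n^42^n)$.
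\end{proof}

Fix $\alpha>B(\G)$. The laws of $W=|\theta|$ form a regular set for the one-good problem. A basket mechanism for that problem is a pure bundling mechanism for ours, with at least the same guarantee. Apply Theorem \ref{thm:basket} to it, and then \eqref{eq:coarse} with $\beta=1/2$. This gives $G\in\G$ and a clock with $\E[W\mid\kappa]\le2\alpha\,2^\kappa$. Put $v_k=\E[\theta\mid\kappa=k]$, and let $\pi$ be the law of $\kappa$. Then
\begin{equation}\label{eq:tail}
\P(|v_\kappa|\ge y)\le2\alpha/y\qquad(y>0).
\end{equation}

Let a mechanism have worst-case revenue $\rho>0$ over $\F(\G)$. For a belief $\nu$ on $\{0,\dots,L\}$, put $T(\nu)=t(\sum_k\nu_kv_k)$. Every finite splitting of $\pi$ into beliefs is induced by a signal drawn from $\kappa$. So the convex envelope of $T$ at $\pi$ is at least $\rho$. This envelope is finite and $\pi$ has full support. Hence there is a vector $\lambda$ with
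\[
\lambda\cdot\nu\le T(\nu)\ \text{ for all }\nu,\qquad\lambda\cdot\pi\ge\rho .
\]

Let $s_1<\dots<s_m$ be the positive values among the $\lambda_k$, and set $s_0=0$. The sets $C_j=\operatorname{conv}\{v_k:\lambda_k\ge s_j\}$ are nested, and $t\ge s_j$ on $C_j$. Let $x_j$ minimize $|\cdot|$ on $C_j$, and put $y_j=|x_j|$. Since $t(0)=0$, we have $0<y_1\le\dots\le y_m$. By \eqref{eq:tail},
\begin{equation}\label{eq:rho}
\rho\le\sum_j(s_j-s_{j-1})\,\P(\lambda_\kappa\ge s_j)\le2\alpha\sum_j\frac{s_j-s_{j-1}}{y_j}.
\end{equation}

Apply Lemma \ref{lem:chase} to $h_j=x_j/y_j$. For $y\ge y_j$, the vector $yZ_j$ is a nonnegative combination of $x_j,\dots,x_m\in C_j$ with total weight at least one. It is thus a point of $C_j$ multiplied by a factor of at least one. Payments are nondecreasing along rays, so $t(yZ_j)\ge s_j$. With $y_{m+1}=\infty$, Lemma \ref{lem:path} gives
\[
\sum_j\frac{s_j-s_{j-1}}{y_j}=\sum_js_j\Big(\frac1{y_j}-\frac1{y_{j+1}}\Big)\le D_n .
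\]
By \eqref{eq:rho}, $\rho\le2\alpha D_n$. Letting $\alpha\downarrow B(\G)$ gives $R^*(\G)\le2D_nB(\G)$. \qed

\subsection{Proof of Theorem \ref{thm:gap}, Part 2}\label{app:lower}

As in Briest et al.\ (2015) and Hart and Nisan (2019), we first construct a sequence of directions and then place them at widely separated scales.

Let $E$ be an $n$-dimensional normed space. A \emph{staircase} is a nonempty finite sequence of pairs $(\sigma_j,h_j)\in E^*\times E$ with $\sigma_l(h_j)>0$ whenever $l\le j$. Its \emph{gain} is $\sum_j\sigma_j(h_j)$. It \emph{$\eps$-follows} $\ell\in E^*$ if every partial sum of the $\sigma_j$ is within $\eps$ of the segment $[0,\ell]$, and the full sum is within $\eps$ of $\ell$.

\begin{lemma}\label{lem:stair}
Let $a\in E$ and $\ell\in E^*$ satisfy $\ell(a)>0$, and let $\eps>0$. Some staircase has all its points within $\eps$ of $a$, $\eps$-follows $\ell$, and has gain at least $2^{n-1}\ell(a)-\eps$.
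\end{lemma}
\begin{proof}
For $n=1$, take the single pair $(\ell,a)$. Let $n\ge2$, and assume the lemma in dimension $n-1$.

\emph{One round.} Suppose that $\psi(x)>0=\psi(y)$, $y\ne0$ and $\delta>0$. The dual of the quotient $E/\R y$ is isometric to the space of functionals that vanish at $y$. Apply the induction hypothesis there to $\psi$ and the class of $x$, and lift the points to $E$. We obtain a staircase with points within $\delta$ of $x$ that $\delta$-follows $\psi$ and has gain at least $2^{n-2}\psi(x)-\delta$. All its functionals vanish at $y$ and are positive at its last point $x'$. So they are also positive at $y'=y+sx'$, where $s>0$ is chosen so that $y'$ is within $\delta$ of $y$.

\emph{Alternating rounds.} Choose $b\ne a$ within $\eps/2$ of $a$ with $\ell(b)=\ell(a)$. Then $a$ and $b$ are linearly independent. So we can write $\ell=\ell_a+\ell_b$ with $\ell_a(b)=\ell_b(a)=0$. Fix an integer $J$ with $(\|\ell_a\|+\|\ell_b\|)/J<\eps/2$.

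We concatenate $2J$ rounds. We maintain two anchors $x$ and $y$, initially $a$ and $b$, at which all functionals chosen so far are positive. In odd rounds, use the construction above with
\[
\psi=\frac1J\Big(\ell_a-\frac{\ell_a(y)}{\ell_b(y)}\,\ell_b\Big),
\]
and replace the anchors by $x'$ and $y'$. In even rounds, exchange the roles of $(x,\ell_a)$ and $(y,\ell_b)$. In every round, choose $\delta\le\delta_0$ so small that all earlier functionals are positive within distance $\delta$ of both anchors. The concatenation is then a staircase, and the new anchors retain the required property.

Now let $\delta_0\to0$ with $J$ fixed. The anchors stay within $2J\delta_0$ of $a$ and $b$. So the functionals $\psi$ are well defined, and they converge to $\ell_a/J$ in odd rounds and $\ell_b/J$ in even rounds. All points are eventually within $\eps$ of $a$. Every partial sum is within $\eps/2+o(1)$ of some $(r/J)\ell$ with $0\le r\le J$, and the full sum converges to $\ell$. The gain is at least
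\[
2J\cdot2^{n-2}\,\ell(a)/J-o(1)=2^{n-1}\ell(a)-o(1).\qedhere
\]
\end{proof}

Fix $0<\eps<1/(2n)$. Apply the lemma in $(\R^n,|\cdot|)$ with $a=\one/n$ and $\ell=(1-2\eps)\one$, and place the pair $(\eps\one,a)$ in front. This gives a staircase $(\sigma_j,h_j)_{j=1}^m$ with the following properties:
\begin{itemize}
\item every partial sum of the $\sigma_j$ lies in $[0,1]^n$;
\item $0\le h_j\le(1/n+\eps)\one$ for all $j$;
\item the gain is $g\ge(1-2\eps)2^{n-1}-\eps$.
\end{itemize}

\paragraph{Construction of $G$.} Let $\beta=1-\eps$, and let $T\ge\eps^{-2}$ be a large integer. Put $L_0=0$, $L_j=T+\dots+T^j$ and $L=L_m$. State $j\in\{1,\dots,m\}$ has probability $p_j$ and value $\theta^j$, where
\[
p_j=\beta^{L_j}/\eps,\qquad\theta^j=\eps T^jh_j/p_j .
\]
In the remaining state, $\theta=0$.

\paragraph{Upper bound on $R^+(G)$.} In state $j$, draw $X$ uniformly from $I_j=[\eps L_{j-1},\eps L_j)$. The joint density of state $j$ and $X$ at $x\in I_j$ is
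\[
\frac{p_j}{\eps T^j}\le\beta^{L_j}\le e^{-x}.
\]
So $\sum_jp_j<1$, and $X$ can be drawn in the remaining state so that it is standard exponential overall. Then $Y=e^X$ is Pareto. We have $\E[\theta\mid Y]=Yh_j$ when $X\in I_j$, and $\E[\theta\mid Y]=0$ when $X\ge\eps L$. Hence $\E[\theta\mid Y]\le(1/n+\eps)Y\one$, and Lemma \ref{lem:path} gives
\[
R^+(G)\le1+n\eps .
\]
Also $R^+(G)>0$, by \eqref{eq:loguni} with small $\delta$.

\paragraph{Lower bound on $R^*(G)$.} For $L_{l-1}\le k<L_l$, put $c_k=\sigma_l/T^l$. The partial sums of the $c_k$ lie in $[0,1]^n$. For any clock,
\[
\frac{\E[c_\kappa\cdot\theta]}{1-\beta}=\sum_j\E\big[T^jc_\kappa\cdot h_j\mid\text{state }j\big].
\]
If $L_{l-1}\le\kappa<L_l$ with $l\le j$, the term inside the expectation is $T^{j-l}\sigma_l(h_j)$. For large $T$ this is at least $\sigma_j(h_j)$, because $\sigma_l(h_j)>0$. If $\kappa\ge L_j$, the term is at least $-O(1/T)$. Given state $j$, the latter event has probability at most $\beta^{L_j}/p_j=\eps$. So $\Gamma(c)\ge(1-\eps)g-O(1/T)$, where the constant depends only on the staircase. By Lemma \ref{lem:price} and \eqref{eq:jensen},
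\[
R^*(G)\ge(1-\eps)^2g-O(1/T).
\]
Taking $\eps$ small and then $T$ large makes $R^*(G)/R^+(G)$ exceed any given $\gamma<2^{n-1}$. \qed

\end{document}
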